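# Lower bounds and a layered scheme for the planning load in periodic tracking MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking model predictive control (MPC) for a target signal of period $T$ processes all $T$ target samples in every time step, or a fraction of them if planning and tracking are partially decoupled. We ask how far this number, the *load*, can be reduced. The distance to the optimal reachable trajectory must decay at a prescribed rate, independent of $T$, after every unannounced change of the target. For a linear plant with two states and box constraints, every controller needs a load of order at least $T/\log T$ for exponential decay, and no decay rate is compatible with bounded load. For controllers with a fixed reading schedule, we give an explicit lower bound for every rate. A layered planner matches this bound up to constant factors in load and error. It applies to nominal plants that start on a periodic reference and satisfy controllability, convexity and error bound conditions uniformly in the period. For decay $\tau^{-a}$, the optimal worst-case order with a fixed schedule is $T^{1-1/(2a)}$, $\log T$ or $\log\log T$, according as $a>1/2$, $a=1/2$ or $a<1/2$.

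## 1 Introduction

Model predictive control (MPC) enforces constraints by optimizing online. In tracking problems with an unreachable target signal, this optimization must also find the best trajectory that the plant can follow.

*Motivation:* Köhler, Müller and Allgöwer [1] stabilize the optimal reachable trajectory of a $T$-periodic target by optimizing a full period in every time step. They point out that $T$ can be in the thousands in energy systems, while the target may change on the time scale of the plant. They therefore also propose a separate planner that runs once every $M$ steps. This divides the work per step by $M$, but delays every reaction by $M$ steps. For a fixed reaction time, the work remains proportional to $T$. We study whether this is a limitation of their two-layer architecture or of the control problem.

*Related work:* Artificial references were introduced for setpoints in [2], for periodic targets of linear systems in [3], and for periodic targets of nonlinear systems in [1]. Later developments are surveyed in [4,5]. They include harmonic formulations whose size is independent of the period, but which restrict the reference to a sinusoid. Layered multi-rate architectures are designed and analyzed in [6,7]. We are not aware of a lower bound on the work per step in periodic tracking that covers all controllers.

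Short planning windows are usually justified by exponential decay of sensitivity [8,9]. This property also motivates the coarsened horizon of [10], whose authors note that with inequality constraints their decay rate can deteriorate as the horizon grows. Lin et al. [11] derive regret bounds from summable sensitivity bounds, and show with an inventory example that constraints can destroy exponential decay. That example is the closest precedent for our Lemma 6.

Our lower bound combines the sensitivity argument for decision trees [12] with a count over separated time scales, in the spirit of [13]. Our scheme selects among plans by Lepskii's rule from adaptive estimation [14].

*Contribution:* We measure effort by the number of target samples read per time step, which is a lower bound on the computation of any implementation. For every period $T\ge8$ and every error bound $\phi(\tau)\to0$, we define an explicit quantity $\Lambda(T,\phi)$ and prove the following.

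- On one linear plant that satisfies the assumptions of [1], every controller with a fixed reading schedule needs a load of at least $\Lambda/6$. We also give bounds for adaptive and randomized controllers (Theorem 7).
- Under Assumptions 1–3, and from initial states on periodic references, a layered scheme guarantees a constant multiple of $\phi$ with load at most $512\Lambda$ (Theorem 11).
- Under Assumptions 2–3, target samples at least $L$ steps away move the optimal trajectory by $O(L^{-1/2})$, and this order is attained (Lemmas 6 and 9).

Thus, if a period-independent exponential rate is required, the load $T$ of [1] can be reduced by a factor of order $\log T$ and, in the worst case, by no more. Slower rates allow much smaller loads, but never a bounded one if changes are unannounced.

*Outline:* Section 2 states the problem. Section 3 contains the lower bound, the layered scheme and its analysis. Section 4 evaluates the bounds in examples. Section 5 concludes.

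*Notation:* The Euclidean norm is $\|\cdot\|$. Intervals of indices contain integers only. For a $P$-periodic sequence $z$, let $\|z\|_1=\sum_{k=0}^{P-1}\|z_k\|$ and $\|z\|_2^2=\sum_{k=0}^{P-1}\|z_k\|^2$. The symbol $\asymp$ denotes equality up to positive constant factors, and $\log^*$ is the iterated logarithm.

## 2 Periodic tracking with limited load

Consider the plant $x_{t+1}=f(x_t,u_t)$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$, output $y=h(x,u)$ and constraints $(x_t,u_t)\in\mathcal Z$. The set $\mathcal Z$ is compact with diameter $D$, and $f,h$ are Lipschitz on $\mathcal Z$. References take values in a nonempty compact set $\mathcal Z_r\subset\operatorname{int}\mathcal Z$.

The *defect* of a sequence $z=(x^z,u^z)$ is $\Delta(z)_k=x^z_{k+1}-f(z_k)$. Let $\mathcal R_P$ be the set of $P$-periodic sequences $r=(x^r,u^r):\mathbb Z\to\mathcal Z_r$ with zero defect. We call these *periodic references*.

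A *target* is a periodic sequence $y^e$ with values in a fixed compact set $\mathcal Y$. For period $P$, its optimal reachable trajectory $r^*(y^e)=(x^*(y^e),u^*(y^e))$ solves

$$\min_{r\in\mathcal R_P}J_P(r,y^e),\qquad J_P(r,y^e)=\sum_{k=0}^{P-1}\|h(r_k)-y^e_k\|^2. \tag{1}$$

An output weight can be absorbed into $h$ and $y^e$.

**Assumption 1.** There are $N_0\ge1$ and $c_u,\epsilon>0$ with the following property. For every periodic reference $r$ and every $x_0$ with $\|x_0-x_0^r\|\le\epsilon$, some trajectory in $\mathcal Z$ from $x_0$ satisfies $x_{N_0}=x^r_{N_0}$ and

$$\sum_{k=0}^{N_0-1}\|(x_k,u_k)-r_k\|^2\le c_u\|x_0-x^r_0\|^2 .$$

**Assumption 2.** There is $c_g>0$ such that, for every $P$, the set $h(\mathcal R_P)$ is convex and $\|r-\tilde r\|_2\le c_g\|h(r)-h(\tilde r)\|_2$ for all $r,\tilde r\in\mathcal R_P$.

**Assumption 3.** There is $\kappa>0$ such that, for every $P$ and every $P$-periodic $z:\mathbb Z\to\mathcal Z_r$, some $r\in\mathcal R_P$ satisfies $\|r-z\|_1\le\kappa\|\Delta(z)\|_1$.

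Assumption 1 is the controllability condition of [1, Prop. 4]. Assumption 2 is [1, Ass. 6], required uniformly in the period. Assumption 3 is additional, and Section 4.2 shows that it cannot be dropped.

Under Assumptions 2–3, $\mathcal R_P$ is nonempty and compact, and (1) is a Euclidean projection onto a convex set. Hence $r^*$ is unique and

$$J_P(r,y^e)\ge J_P(r^*,y^e)+c_g^{-2}\|r-r^*\|_2^2,\qquad r\in\mathcal R_P. \tag{2}$$

**Proposition 4.** *Let $f=Ax+Bu$ with $(A,B)$ controllable, and let $h=C_xx+C_uu$. Suppose that $\begin{pmatrix}A-\zeta I&B\\ C_x&C_u\end{pmatrix}$ has full column rank for all complex $\zeta$ with $|\zeta|=1$. Suppose also that $\mathcal Z_r$ is convex and has a steady state in its interior. Then Assumptions 1–3 hold.*

**Proof.** **Part I: Assumptions 1 and 2.** A deadbeat input that is linear in $x_0-x_0^r$ gives Assumption 1. It respects the constraints for small $\epsilon$ because $\mathcal Z_r$ is a compact subset of $\operatorname{int}\mathcal Z$.

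The set $h(\mathcal R_P)$ is a linear image of a convex set. The smallest singular value of the matrix above has a positive minimum on the unit circle. The discrete Fourier transform of $r-\tilde r$ and Parseval's identity then give $c_g$.

**Part II: Assumption 3.** We contract towards the interior point, as in [15], but only near the defects. Place the steady state at the origin, and let $\mathcal Z_r$ contain the ball of radius $\sigma$ around it.

By controllability, there are matrices $F_1,\dots,F_n$ such that $F_1x,\dots,F_nx$ are the state-input pairs of a trajectory that steers $x$ to $0$ in $n$ steps. The operator $(F\xi)_k=\sum_iF_i\xi_{k-i}$ then satisfies $\Delta(F\xi)=\xi$. Choose $\beta\in(1,2]$ and $\Gamma>0$ with

$$2^n\Big(\sum_i\|F_i\|\Big)\big(1/\Gamma+(\beta-1)D\big)\le\sigma .$$

Given $z$, let $\xi=\Delta(z)$ and define the periodic weights

$$\mu_k=\min\Big\{1,\ \Gamma\sum_{i\in\mathbb Z}\beta^{-|k-i|}\|\xi_i\|\Big\}.$$

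They satisfy $\mu_{k\pm1}\le\beta\mu_k$ and $(1-\mu_k)\|\xi_k\|\le\mu_k/\Gamma$. The sequence $\tilde z_k=(1-\mu_k)z_k$ has the defect

$$\tilde\xi_k=(1-\mu_k)\xi_k+(\mu_k-\mu_{k+1})x^z_{k+1},\qquad \|\tilde\xi_k\|\le\big(1/\Gamma+(\beta-1)D\big)\mu_k .$$

Therefore $\|(F\tilde\xi)_k\|\le\sigma\mu_k$. The sequence $r=\tilde z-F\tilde\xi$ has zero defect, and $r_k\in(1-\mu_k)\mathcal Z_r+\mu_k\mathcal Z_r=\mathcal Z_r$. Finally,

$$\|r-z\|_1\le(D+\sigma)\|\mu\|_1\le(D+\sigma)\,\Gamma\,\frac{\beta+1}{\beta-1}\,\|\xi\|_1 .\qquad\square$$

Assumptions 1–3 are preserved by bi-Lipschitz changes of coordinates $(x,u)\mapsto(\Phi(x),\Psi(x,u))$. They therefore also hold for nonlinear plants that can be transformed into the setting of Proposition 4.

### Load and convergence profile

At each time $t\ge0$, a $T$-periodic target $y^{e,t}$ is in force. Its samples are indexed by absolute time, so an unchanged target means $y^{e,t+1}=y^{e,t}$. The sequence of targets is fixed in advance and unknown to the controller. Changes are not announced.

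**Definition 5.** A controller has *load* $q\in\mathbb N_0$ if, at each time $t$, it measures $x_t$, reads at most $q$ samples $y^{e,t}_k$, and then chooses $u_t$. It may select the indices $k$ adaptively, use randomness, and use unlimited memory and computation. It is *scheduled* if the indices read at each time are fixed in advance.

A *profile* is a nonincreasing function $\phi:\mathbb N_0\to(0,\infty)$ with limit zero. A controller *attains* $\phi$ if, for every $x_0$ on a periodic reference and every sequence of targets, it satisfies the constraints and

$$\mathbb E\|x_t-x^*_t(y^{e,t})\|\le\phi(\tau)\quad\text{whenever } 0\le\tau\le t \text{ and } y^{e,t-\tau}=\dots=y^{e,t}. \tag{3}$$

The controller may depend on $T$ and $\phi$. The joint scheme of [1] is scheduled and has load $T$.

A profile determines a sequence of time scales. Let

$$\tau_\phi(L)=\min\big\{\tau\ge1:\ \phi(\tau)\le 1/(32\sqrt L)\big\}.$$

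Set $L_1=4$ and $\tau_j=\tau_\phi(L_j)$, and let $L_{j+1}$ be the smallest power of four that is at least $2(\tau_j+2L_j)$. Then

$$16L_j\le L_{j+1}<8(\tau_j+2L_j). \tag{4}$$

For $T\ge8$, define

$$K=\max\{j:2L_j\le T\},\qquad \Lambda(T,\phi)=\sum_{j=1}^{K}\Big(1+\frac{L_j}{\tau_j}\Big). \tag{5}$$

*Discussion:* Accuracy $L^{-1/2}$ will turn out to require a window of about $L$ samples, none of which was last read more than $\tau_\phi(L)$ steps ago. Refreshing this window costs $L/\tau_\phi(L)$ reads per step. Moving it forward costs one more. The scales $L_j$ are spaced so that these reads cannot be shared between scales.

## 3 Minimal planning load

Section 3.1 proves the lower bound. Sections 3.2 and 3.3 construct and analyze a scheme that matches it.

### 3.1 Lower bound

Consider a leaking tank $w$ that feeds a lossless tank $v$:

$$w^+=\tfrac12w+u^1-u^2,\qquad v^+=v+u^2-u^3,\qquad y=(w,v,u^1,u^2,u^3). \tag{6}$$

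Let $\mathcal Z_r=[0,1]^5$ and $\mathcal Y=[-1,1]^5$, and let $\mathcal Z$ be any box with $\mathcal Z_r$ in its interior. The steady state $(\frac12,\frac12,\frac12,\frac14,\frac14)$ is interior, so Proposition 4 applies. In particular, [1, Thm. 8] applies for every $T$.

Let $\bar y$ be the constant target $(0,0,-1,-1,-1)$. Fix $L=4^g$ with $4\le L\le T/2$ and an index $s$. We define $T$-periodic targets as follows.

- The target $y^{s,0}$ is obtained from $\bar y$ by setting the $u^1$-entry at index $s$ and the $u^2$-entry at index $s+g$ to $0$.
- For $1\le d\le L$, the target $y^{s,d}$ is obtained from $y^{s,0}$ by setting the $u^3$-entry at index $s+g+d$ to $1$.

**Lemma 6.** *For the plant (6), $r^*(y^{s,0})=0$. For $1\le d\le L$, the trajectory $r^*(y^{s,d})$ satisfies*

$$w^*_{s+1}=\frac{\sqrt L}{(7L+2)/3+d}\ \ge\ \frac1{4\sqrt L}.$$

**Proof.** All entries of $y^{s,0}$ are nonpositive, and references are nonnegative. Thus the zero reference is optimal.

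For $d\ge1$, take $s=0$ without loss of generality, and set $1/\theta=(7L+2)/3+d$. Consider the sequence whose only nonzero entries in one period are

$$u^1_0=2^g\theta,\quad w_k=2^{g+1-k}\theta\ \ (1\le k\le g),\quad u^2_g=\theta,\quad v_k=\theta\ \ (g<k\le g+d),\quad u^3_{g+d}=\theta .$$

It belongs to $\mathcal R_T$. We verify the KKT conditions, which are sufficient by convexity. Define $T$-periodic multipliers by

$$\lambda_k=\begin{cases}2(\lambda_{k-1}+w_k),&1\le k\le g,\\ 2^g\theta,&\text{otherwise,}\end{cases}\qquad \pi_k=\begin{cases}\pi_{k-1}+\theta,&g<k\le g+d,\\ \lambda_g+\theta,&\text{otherwise.}\end{cases}$$

Then $\lambda_g=(4^g+\sum_{i=1}^g4^i)\theta=(7L-4)\theta/3$, and hence $\pi_{g+d}+\theta=1$. In particular, all multipliers lie in $[0,1]$.

Let $\eta^i_k$ denote the target entry for $u^i_k$. The partial derivatives of $\frac12J_T+\sum_k(\lambda_k,\pi_k)\,\Delta(r)_k$ with respect to $w_k,v_k,u^1_k,u^2_k,u^3_k$ are

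$$w_k+\lambda_{k-1}-\tfrac12\lambda_k,\quad v_k+\pi_{k-1}-\pi_k,\quad u^1_k-\eta^1_k-\lambda_k,\quad u^2_k-\eta^2_k+\lambda_k-\pi_k,\quad u^3_k-\eta^3_k+\pi_k .$$

Each of them vanishes where its variable is positive. Where $w_k=0$, the multiplier $\lambda_k$ takes its minimal value, so the first derivative is nonnegative. The same holds for $v_k$ and $\pi_k$. Where $u^i_k=0$, we have $\eta^i_k=-1$, so the derivative is nonnegative because the multipliers lie in $[0,1]$. This proves optimality. The inequality follows from $1/\theta\le4L$. $\square$

A negative target entry acts as a price on the corresponding flow. The three modified entries make filling free at time $s$, make transfer free at time $s+g$, and reward delivery at time $s+g+d$. Storing fluid for about $L$ steps is only worthwhile for an amount of order $1/L$. Because of the leak, $\sqrt L$ times this amount has to be filled in.

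**Theorem 7.** *Let $T\ge8$, and suppose that a controller with load $q$ attains the profile $\phi$ on the plant (6).*

*(a) For every power of four $L$ with $4\le L\le T/2$, we have $q\ge 3L/(4\tau_\phi(L))$.*

*(b) If indices $1\le j_1<\dots<j_\nu<K$ satisfy $L_{j_{i+1}}\ge2q\,L_{j_i+1}$ for all $i<\nu$, then $q\ge\nu/6$.*

*(c) If the controller is scheduled, then $q\ge\Lambda(T,\phi)/6$.*

**Proof.** All runs start at $x_0=0$ and use the same random seed. Indices of samples are understood modulo $T$.

**Part I: One scale.** Fix $L=4^g$ as in (a), $\tau=\tau_\phi(L)$ and $t\ge\tau$, and put $s=t-1$. In *run $d$*, for $0\le d\le L$, the target is $\bar y$ before time $t-\tau$ and $y^{s,d}$ from then on.

Let $d\ge1$, and let $p_d$ be the probability that run $0$ does not read index $s+g+d$ during $[t-\tau,t-1]$. On this event, runs $0$ and $d$ reach the same state $x_t$. By Lemma 6, their errors at time $t$ then sum to at least $1/(4\sqrt L)$. Condition (3) gives $p_d/(4\sqrt L)\le2\phi(\tau)\le1/(16\sqrt L)$, that is,

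$$p_d\le\tfrac14,\qquad 1\le d\le L. \tag{7}$$

So run $0$ reads, in expectation, at least $3L/4$ distinct indices of $S_t=s+g+[1,L]$ within $\tau$ steps. This proves (a), and in particular $q\ge1$.

**Part II: Many scales.** In the *base run*, the target is $\bar y$ at all times. The *lead* of a read of index $k$ at time $t'$ is $(k-t')\bmod T$. For a set $I$ of leads, define

$$\rho(I)=\liminf_{t_1\to\infty}\frac1{t_1}\,\mathbb E\,\#\{\text{reads in the base run before time }t_1\text{ with lead in }I\}.$$

The rates $\rho$ of pairwise disjoint sets sum to at most $q$.

Take $L=L_j$ with $j<K$, so that $\tau+2L\le L_{j+1}/2<T$. Put $H=\lfloor L/(4q)\rfloor$. At most $L/4$ reads occur during $[t-H,t-1]$. By (7), run $0$ therefore reads, in expectation, at least $L/2$ distinct indices of $S_t$ during $W_t=[t-\tau,t-H-1]$.

Now count reads of the base run during $W_t$. Let $A_t$ be the number of reads of $s$ or $s+g$, and let $B_t$ be the number of reads in $S_t$. If $A_t=0$, run $0$ and the base run agree until the end of $W_t$. Since $S_t$ has $L$ elements, it follows that

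$$\mathbb E[LA_t+B_t]\ge L/2. \tag{8}$$

Every read counted in (8) has a time $t'\in W_t$ and an index $k\in[s,s+g+L]$. Thus $k-t'$ lies in

$$I_j=\big[\lfloor L_j/(4q)\rfloor,\ L_{j+1}/2\big)\subset[0,T)$$

and equals the lead. Consequently, one read contributes to $A_t$ for at most two values of $t$, and to $B_t$ for at most $L$ values. Summing (8) over $t$ gives $3L\,\rho(I_j)\ge L/2$, so $\rho(I_j)\ge1/6$. The condition in (b) makes $I_{j_1},\dots,I_{j_\nu}$ disjoint, which proves (b).

**Part III: Scheduled controllers.** The reads are now deterministic and identical in all runs, so (7) gives $p_d=0$. Take $L=L_j$ with $j<K$. For every $t\ge\tau$, the base run reads all $L/2$ indices $s+g+d$ with $L/2<d\le L$ during $[t-\tau,t-1]$.

These reads have leads in $I_j'=(L_j/2,L_{j+1}/2)$. Each is counted for at most $\min\{\tau,L/2\}$ values of $t$. Hence

$$\rho(I'_j)\ge\max\Big\{\frac{L_j}{2\tau_j},1\Big\}\ge\frac13\Big(1+\frac{L_j}{\tau_j}\Big).$$

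The sets $I_j'$ are disjoint, so the first $K-1$ terms of (5) sum to at most $3q$. By (a), the last term is at most $q+4q/3$. Thus $\Lambda\le6q$. $\square$

Part II explains why bounded load is impossible. A sample has to be read early enough for the controller to examine a long window. It then has to be read again later, since it may have changed in the meantime. This repeats on every scale.

**Remark 8.** Take the largest admissible $L$ in (a), which exceeds $T/8$. This gives $\phi(\tau)>1/(32\sqrt T)$ for all $\tau\le3T/(32q)$, even if $\phi$ depends on $T$. A delay of order $M$ at load $T/M$, as in [1, Alg. 1], is therefore unavoidable at high accuracy.

That algorithm, however, does not react at all for $M$ steps after a change. It can attain $\phi$ only if $2\phi(M)$ is at least the distance between the optimal states of any two constant targets. For a profile independent of $T$, this bounds $M$, and its average load remains of order $T$.

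### 3.2 Layered reference updates

The following result shows that the order $L^{-1/2}$ in Lemma 6 is the worst possible. It needs no condition on the active constraints.

**Lemma 9.** *Let Assumptions 2–3 hold. There is $c_0>0$, depending only on the plant and $\mathcal Y$, with the following property. If $L\ge1$ and two targets $y^e,\tilde y^e$ with periods $P,\tilde P\ge2L$ agree at all $k$ with $|k-t|<L$, then*

$$\|r^*_t(y^e)-r^*_t(\tilde y^e)\|\le c_0/\sqrt L .$$

**Proof.** Let $r,\tilde r$ be the two optimal trajectories, and define

$$e_i=\|r_i-\tilde r_i\|,\qquad E_k=\sum_{|i-t|<k}e_i^2,\qquad b_k=e_{t-k}+e_{t+k}\le2D .$$

Let $c_f\ge1$ be a Lipschitz constant of $f$. Let $c_J$ be a Lipschitz constant of $\|h(\cdot)-y\|^2$ on $\mathcal Z_r$ that is valid for all $y\in\mathcal Y$.

**Part I: Exchange of segments.** Fix $1\le k\le L$. Exchange the entries of $r$ and $\tilde r$ with $|i-t|<k$, and extend periodically. This turns $r$ into a $P$-periodic sequence $z$, and $\tilde r$ into a $\tilde P$-periodic sequence $\tilde z$. The targets agree on the exchanged segment, so the sum of the two costs is unchanged.

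Both sequences have defects only at the two ends of the segment, of total size at most $c_fb_k$. By Assumption 3, each is within $\kappa c_fb_k$, in $\|\cdot\|_1$, of a reference of its own period. Let $\hat r$ be the reference close to $z$. The two references together cost at most $2c_J\kappa c_fb_k$ more than $r$ and $\tilde r$. Optimality of $\tilde r$ and inequality (2) give

$$\|\hat r-r\|_2^2\le2c_g^2c_J\kappa c_f\,b_k .$$

With $c_1=4c_g^2c_J\kappa c_f+4\kappa^2c_f^2D$, we obtain

$$E_k=\|z-r\|_2^2\le2\|\hat r-r\|_2^2+2\|\hat r-z\|_1^2\le c_1b_k . \tag{9}$$

**Part II: Recursion.** We may assume $E_1=e_t^2>0$. Since $b_k^2\le2(E_{k+1}-E_k)$, inequality (9) gives $E_{k+1}\ge E_k+E_k^2/(2c_1^2)$. It also gives $E_k\le2c_1D$. Hence

$$\frac1{E_k}-\frac1{E_{k+1}}\ge\frac1{2c_1^2+E_k}\ge\frac1{2c_1(c_1+D)} .$$

Summing over $k=1,\dots,L$ yields $e_t^2\le2c_1(c_1+D)/L$. $\square$

A short periodic problem can thus replace the long one, with a known error. To follow its solution $r$, we use a tracker with a terminal equality constraint. At time $s$, starting from the measured state $x_s$, it solves

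$$\min\sum_{k=s}^{s+N-1}\|(x_k,u_k)-r_k\|^2\quad\text{s.t.}\quad x_{k+1}=f(x_k,u_k),\ \ (x_k,u_k)\in\mathcal Z,\ \ x_{s+N}=x^r_{s+N}. \tag{10}$$

We fix $N=2(N_0+N_1)$ with $N_1=\lceil2\kappa D/\epsilon\rceil$. This horizon does not depend on $T$.

**Lemma 10.** *Let Assumptions 1 and 3 hold. If $x_s$ lies on some periodic reference, then (10) is feasible for every periodic reference $r$. Every minimizer satisfies*

$$\|x_k-x^r_k\|\le c_e\|x_s-x_s^r\|,\quad k\in[s,s+N],\qquad c_e=\max\{\sqrt{c_u},D/\epsilon\}.$$

**Proof.** Take $s=0$, and let $\tilde r$ be a periodic reference whose state at index $0$ is $x_0$. Let $z$ be the $N$-periodic sequence that equals $\tilde r$ on $[0,N/2)$ and $r$ on $[N/2,N)$. Then $\|\Delta(z)\|_1\le2D$, so some $\hat r\in\mathcal R_N$ satisfies $\|\hat r-z\|_1\le2\kappa D$. Hence $\|\hat r_k-z_k\|\le\epsilon$ holds at some $k_1\in[0,N_1)$ and at some $k_2\in[N/2,N/2+N_1)$.

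Follow $\tilde r$ until $k_1$, and move onto $\hat r$ in $N_0$ steps by Assumption 1. Follow $\hat r$ until $k_2$, move onto $r$ in $N_0$ steps, and stay there. This trajectory is feasible.

If $\|x_0-x_0^r\|\le\epsilon$, the optimal cost is at most $c_u\|x_0-x_0^r\|^2$, which gives the bound. Otherwise, it follows from $\|x_k-x^r_k\|\le D$. $\square$

The scheme has planners $j=1,\dots,K+1$, with cycle lengths

$$M_1=N,\qquad M_{j+1}=N\max\{1,\lfloor\tau_j/(4N)\rfloor\}.$$

These are even and nondecreasing, and they satisfy

$$\tau_j/8\le M_{j+1}\le\max\{N,\tau_j/4\}. \tag{11}$$

For $j\le K$, planner $j$ has period $P_j=M_j+2L_j$ and accuracy $\varepsilon_j=c_0/\sqrt{L_j}$. The last planner has $P_{K+1}=T$ and $\varepsilon_{K+1}=0$. Each planner holds a plan $r^{(j)}$, which initially is a fixed steady state from $\mathcal R_1$.

**Algorithm 1** (Layered reference updates)

*Planner $j$, in each cycle $[t_p-M_j,t_p)$ with $t_p=M_j,2M_j,\dots$:*

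1. In the first half of the cycle, read the $P_j$ consecutive samples starting at index $t_p-L_j$, at most $\lceil2P_j/M_j\rceil$ per step.
2. Extend these samples $P_j$-periodically and solve (1) with period $P_j$.
3. At time $t_p$, replace $r^{(j)}$ by the solution.

*Tracker, at each time $s=0,N,2N,\dots$, after any replacements:*

1. Let $\hat\jmath$ be the smallest $j\le K$ with $\max_{k\in[s,s+N]}\|r^{(j+1)}_k-r^{(j)}_k\|>2\varepsilon_j$. If there is none, let $\hat\jmath=K+1$.
2. Solve (10) with $r=r^{(\hat\jmath)}$ and apply all $N$ inputs.

Fast planners have recent but inaccurate plans. Slow planners have accurate plans that may be outdated. The tracker moves up the hierarchy until two consecutive plans disagree by more than their accuracies can explain.

### 3.3 Theoretical analysis

**Theorem 11.** *Let Assumptions 1–3 hold, let $T\ge8$, let $\phi$ be a profile, and let $x_0$ lie on a periodic reference. Then Algorithm 1 is recursively feasible for every sequence of targets. It is scheduled and has load at most $512\,\Lambda(T,\phi)$.*

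*If $y^{e,t-\tau}=\dots=y^{e,t}=y^e$ with $4N\le\tau\le t$, then*

$$\|x_t-x^*_t(y^e)\|\le c_2\,\phi(\tau),\qquad c_2=128\,c_0(2c_e+1).$$

*If in addition $\tau\ge\tau_K$, then $x_t=x_t^*(y^e)$. In particular, the algorithm attains the profile $\max\{c_2,D/\phi(4N)\}\,\phi$, which is independent of $T$.*

**Proof.** **Part I: Recursive feasibility.** Whatever samples a planner reads, its problem is feasible and its plan is a periodic reference. The terminal constraint in (10) places $x_{s+N}$ on such a reference. Lemma 10 and induction give feasibility and constraint satisfaction.

**Part II: Load.** The indices read are fixed in advance. Since $N\ge4$, planner 1 reads at most $\lceil2(N+8)/N\rceil\le6$ samples per step. For $1\le j\le K$, we have $P_{j+1}\le M_{j+1}+2L_{j+1}$. For $j=K$, this uses $T<2L_{K+1}$. By (4) and (11),

$$\Big\lceil\frac{2P_{j+1}}{M_{j+1}}\Big\rceil\le3+\frac{32L_{j+1}}{\tau_j}\le259+512\,\frac{L_j}{\tau_j}.$$

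The sum over all planners is at most $512\Lambda$.

**Part III: Convergence.** Write $r^*=r^*(y^e)$. Let $j$ be the smallest index in $[1,K]$ with $\tau<\tau_j$, and let $j=K+1$ if there is none. By (11) and $M_1=N$, we have $4M_j\le\tau$.

Let $s$ be the multiple of $N$ with $s\le t<s+N$, and let $s'\in\{s-N,s\}$. For $i\le j$, the plan $r^{(i)}$ held at time $s'$ comes from a cycle that started after

$$s'-2M_i>t-4M_j\ge t-\tau\ge0 .$$

It was therefore computed from samples of $y^e$ only. If $t_p$ is the end of that cycle, then $[s',s'+N]\subset[t_p,t_p+M_i]$, because $N$ divides $s'$ and $M_i$. Lemma 9 gives

$$\|r^{(i)}_k-r^*_k\|\le\varepsilon_i,\qquad k\in[s',s'+N],\quad i\le j. \tag{12}$$

For $i=K+1$, this holds because the full problem is solved.

By (12), the tracker does not stop at any $i<j$, so $\hat\jmath\ge j$. By (4), $\varepsilon_{i+1}\le\varepsilon_i/4$. Hence the selected plan satisfies

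$$\|r_k^{(\hat\jmath)}-r_k^*\|\le\varepsilon_j+2\sum_{i=j}^{K}\varepsilon_i\le4\varepsilon_j,\qquad k\in[s',s'+N].$$

This remains true if the selected plan is based on an outdated target.

The state $x_s$ lies on the plan selected at time $s-N$. It is therefore within $8\varepsilon_j$ of the plan selected at time $s$. Lemma 10 yields

$$\|x_t-x_t^*\|\le(8c_e+4)\,\varepsilon_j .$$

If $j\le K$, then $\tau<\tau_j$ implies $\varepsilon_j<32c_0\phi(\tau)$, which gives the stated bound. If $\tau\ge\tau_K$, then $j=K+1$ and the error is zero. For $\tau<4N$, the error is at most $D\le D\phi(\tau)/\phi(4N)$, which proves the last claim. $\square$

Theorems 7(c) and 11 identify $\Lambda(T,\phi)$ as the worst-case load of scheduled control for every profile, up to constant factors in load and error.

**Remark 12.** Algorithm 1 does not exploit the unlimited computation allowed by Definition 5. Its planning problems have the form (1), with $\sum_jP_j/M_j\le256\Lambda$ stages per time step in total. We count stages and do not bound solver iterations. The constants are not optimized, and $N$ can be large if $\mathcal Z_r$ is close to the boundary of $\mathcal Z$. The result is a convergence bound for a nominal plant and makes no claim about Lyapunov stability or disturbances.

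## 4 Examples

We first evaluate the bounds for standard convergence rates. We then show what happens without Assumption 3.

### 4.1 Standard convergence rates

**Corollary 13.** *Consider the following profiles as $T\to\infty$.*

| Row | Profile $\phi(\tau)$ | Order of the load |
|---|---|---|
| 1 | $e^{-\gamma\tau}$, $\gamma>0$ | $T/\log T$ |
| 2 | $(1+\tau)^{-a}$, $a>1/2$ | $T^{1-1/(2a)}$ |
| 3 | $(1+\tau)^{-1/2}$ | $\log T$ |
| 4 | $(1+\tau)^{-a}$, $0<a<1/2$ | $\log\log T$ |
| 5 | $1/\log(2+\tau)$ | $\log^*T$ |

*Under Assumptions 1–3, Algorithm 1 attains a fixed multiple of $\phi$ with a load of the listed order. On the plant (6), every scheduled controller that attains any fixed multiple of $\phi$ needs at least that order.*

*For arbitrary controllers, the same lower bounds hold, except that row 3 is replaced by $\log T/\log\log T$. For every profile independent of $T$, their load on the plant (6) must tend to infinity.*

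**Proof.** The following estimates hold for every fixed multiple of $\phi$.

**Part I: Evaluation of $\Lambda$.** We have $\tau_\phi(L)\asymp\log L$ in row 1, $\tau_\phi(L)\asymp L^{1/(2a)}$ in rows 2–4 (with $a=1/2$ in row 3), and $\log(2+\tau_\phi(L))\asymp\sqrt L$ in row 5.

In rows 1–3, (4) shows that $L_{j+1}/L_j$ is bounded. Hence $K\asymp\log T$ and $L_K\asymp T$. In rows 1–2, the terms of (5) grow geometrically, so $\Lambda\asymp L_K/\tau_K$.

In rows 3–5, the terms of (5) are bounded, so $\Lambda\asymp K$. In row 4, $L_{j+1}\asymp L_j^{1/(2a)}$ gives $K\asymp\log\log T$. In row 5, $\log L_{j+1}\asymp\sqrt{L_j}$ gives $K\asymp\log^*T$. Theorems 7(c) and 11 now prove the claims for scheduled controllers.

**Part II: Arbitrary controllers.** Rows 1–2 follow from Theorem 7(a) with $L=L_K$. By (4), indices spaced $1+\lceil\log_{16}(2q)\rceil$ apart satisfy the condition of Theorem 7(b). Thus

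$$6q\,\big(1+\lceil\log_{16}(2q)\rceil\big)\ge K-1 .$$

This gives row 3. It also gives $q\to\infty$ for every profile, since $K\to\infty$.

In rows 4–5, the ratio $L_{j+1}/L_j$ grows at least exponentially in $j$. Suppose that $q\le K$, since otherwise there is nothing to prove. For large $T$, every second index in $[K/2,K)$ can then be used in Theorem 7(b). Hence $q\ge(K/4-1)/6$. $\square$

**Remark 14.** The lower bounds in rows 1–2 hold even if the target never changes, since Part I of the proof of Theorem 7 can be run with $t=\tau$.

Rows 3–5 are the price of unannounced changes. Suppose that the target is known to be fixed from time $0$. A single planner can then use the cycle $[2^iN,2^{i+1}N)$ to read the indices of the next cycle, with a margin of $L=2^iN$ on each side. Once $2L>T$, it reads the full period instead. Its load is bounded, and Lemmas 9 and 10 give the error $O(t^{-1/2})$.

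**Remark 15.** A fixed number of planners cannot reach row 3. Suppose that a controller for (6) consists of $\nu$ planners, where planner $i$ reads the next $P_i$ samples at once every $M_i$ steps. Its average load is $\bar q=\sum_iP_i/M_i$.

Inequality (7) was derived without any bound on the load. Apply it with $d=L$, for a power of four $L\ge4$ with $\tau_\phi(L)+2L\le T$. It shows that every $\tau_\phi(L)$ consecutive steps contain a read with lead greater than $L$. Hence $\sum_{P_i>L}1/M_i\ge1/\tau_\phi(L)$, and some $P_i$ lies in $(L,\bar q\,\tau_\phi(L)]$.

In row 3, $\tau_\phi(L)\le CL$ for a constant $C$. If $4(C+2)(4C\bar q)^\nu\le T$, there are $\nu+1$ disjoint intervals of this kind, which is impossible. So $\bar q$ is at least of order $T^{1/\nu}$.

### 4.2 A plant without the error bound

Consider $x^+=x+u$ and $y=x$, with $\mathcal Z_r=[0,1]^2$, $\mathcal Z=[-1,2]^2$ and $\mathcal Y=[0,1]$. The periodic references are exactly the constant states with $u=0$. Assumptions 1–2 hold, and $x^*$ is the mean of the target over one period.

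Let a deterministic controller with load $q$ attain $\phi$, and run it for $\tau$ steps with the zero target. Setting all unread samples to $1$ gives a second target with mean at least $1-q\tau/T$, for which the controller reaches the same state $x_\tau$. Therefore

$$2\phi(\tau)\ge1-q\tau/T .$$

For any fixed $\tau$ with $\phi(\tau)\le1/4$, this gives $q\ge T/(2\tau)$. Under the controllability and convexity assumptions of [1] alone, deterministic controllers thus cannot improve on the order $T$ for any period-independent profile. In particular, Theorem 11 fails without Assumption 3.

## 5 Conclusion

We have bounded the number of target samples per step that are needed to approach the optimal reachable periodic trajectory at a period-independent rate. For scheduled controllers and nominal plants satisfying Assumptions 1–3, the worst-case load is $\Lambda(T,\phi)$ up to constant factors in load and error, and a hierarchy of periodic planners attains it. Exponential convergence allows only a logarithmic saving over [1]. The rate $\tau^{-1/2}$ is possible with load of order $\log T$, and no rate is possible with bounded load if changes are unannounced.

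Adaptive or randomized reading does not change the order in four of the five cases of Corollary 13. At the rate $\tau^{-1/2}$, our bounds for such controllers differ by a factor $\log\log T$, and this gap remains open.
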